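# Convex-Potential Flow Matching for Bayesian Credible Sets: A Gaussian Characterization and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Jeong and Ročková obtain posterior ranks and credible sets from flow matching by constraining the velocity to be the gradient of a convex potential. They offer two remedies for the resulting loss of expressiveness: shrinking the source, or reparametrizing the velocity. We study how far these remedies go in the population limit. The observation is held fixed, paths are straight with independent endpoints, and the posterior on $\mathbb R^d$ has finite variance and a negative log-density with Hessian at most $\beta I$. For a Gaussian source of scale $\sigma$, the worst-case 2-Wasserstein error of the rank distribution is exactly $\sqrt d\,\{1-(1+\beta\sigma^2)^{-1/2}\}$. For every other atomless rotation-invariant source with a finite third moment, a single smooth posterior keeps the vector rank miscalibrated at every scale and under both remedies. This holds for $d\ge3$, and for $d=2$ if the source has unimodal marginals. For the spherical uniform source prescribed for credible sets, coverage approaches a zero–one step function of the nominal level whenever the posterior has condition number $o(d)$.

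## 1 INTRODUCTION

A transport map from a source distribution to a posterior provides more than samples. Its inverse assigns a vector rank to each parameter value, and the images of concentric balls form nested credible sets (Chernozhukov et al., 2017). These tools are calibrated if the rank of a posterior draw follows the source distribution.

Zhai, Jeong and Ročková (2025), hereafter ZJR, build such tools by flow matching (Lipman et al., 2023). They start from a spherical uniform source and take the parameter velocity to be the gradient of an input convex neural network (Amos et al., 2017). They note that this permits only expansive maps, and propose two remedies in their Remark 3 and Appendix C.2. The first makes the source much narrower than the posterior. The second reparametrizes the velocity so that it can contract.

Their guarantees for credible sets and ranks (Corollary 3 and Proposition 4) assume that the true velocity is monotone. With the independent endpoints of their Algorithm 1, this assumption fails at every source scale. The variance of the interpolant decreases near time zero, and a monotone velocity cannot decrease variance. Even ideal training therefore returns only a projection of the true velocity.

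This paper asks whether the projection matters at the end of the flow. The closest earlier result is due to Gribonval and Nikolova (2021). Among regular multivariate additive noises, only white Gaussian noise makes the conditional mean a convex gradient for every signal law. This identifies when the constraint can bind. It does not show that the projected flow is wrong, since many velocities generate the same marginals and errors can cancel over time. Appendix B reviews further literature.

Throughout, we use straight paths with independent endpoints, a fixed observation, and the population minimizer. Posteriors have finite variance and a negative log-density with Hessian at most $\beta I$. Table 1 summarizes the results.

| Source | Convex velocity, scale $\sigma$ | Reparametrized velocity |
|---|---|---|
| Gaussian | Worst-case rank error $\sqrt d\{1-(1+\beta\sigma^2)^{-1/2}\}$ | Calibrated |
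| Any non-Gaussian source covered by Theorem 2 | One posterior is miscalibrated uniformly in $\sigma$ | The same posterior is miscalibrated |
| Spherical uniform, condition number $o(d)$ | Zero–one coverage | Zero–one coverage |

*Table 1: Population behavior of the two remedies.*

**Main Contributions**

1. **Exact Cost of Convexity.** For a Gaussian source, we compute the worst-case rank error, including its constant (Section 3.2). Credible sets are asymptotically calibrated, uniformly over the posterior class, if and only if $\beta\sigma^2\sqrt d\to0$. No Lipschitz bound on the learned velocity is needed.

2. **A Characterization of the Gaussian Source.** Consider atomless rotation-invariant sources with a finite third moment, in dimension $d\ge3$, or in dimension two with unimodal marginals. Only the Gaussian ones allow the vector rank to be calibrated for every posterior, even if the scale and the remedy are tuned to the posterior (Section 3.3).

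3. **A Zero–One Law for Credible Sets.** With the spherical uniform source, the scalar rank should be uniform on $[0,1]$. For every posterior with condition number $o(d)$, it instead concentrates at one point, under either remedy and at any scale (Section 3.4). We locate that point for an isotropic Gaussian posterior.

## 2 METHODOLOGY

### 2.1 Convex-Potential Flow Matching

Fix the observation $y^*$ and write $\nu=\pi(\cdot\mid y^*)$. Let $\theta\sim\nu$ and $\xi\sim\mu$ be independent, where $\mu$ is the unscaled source. For a scale $\sigma>0$, the interpolant and the loss are
$$X_t=(1-t)\sigma\xi+t\theta,\qquad \mathcal L(g)=\int_0^1\mathbb E\,|g_t(X_t)-(\theta-\sigma\xi)|^2\,dt .$$
The two remedies minimize $\mathcal L$ over the classes
$$\text{(I)}\quad g_t(X)=\nabla\Psi_t(X),\qquad\qquad \text{(II)}\quad g_t(X)=\frac{\nabla\Psi_t(X)-X}{1-t},$$
where $\Psi_t:\mathbb R^d\to\mathbb R$ ranges over all convex functions.

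**Remark 1.** This is the population problem when the network receives the observation as a fixed input, as in Wildberger et al. (2023). ZJR also interpolate the data. Their regression reduces to ours when the data are independent of the parameter, so our negative results give counterexamples for the joint algorithm too. For informative data, joint interpolation raises a separate issue (Zhai et al., 2026, Appendix C.2.2), which we do not study.

### 2.2 A Common Form for Both Remedies

Change variables to
$$h=\frac{t}{\sigma(1-t)},\qquad \kappa_h=\frac{\sigma}{1+\sigma h},\qquad x_h=\frac{X_t}{\kappa_h}=\xi+h\theta .$$
The velocity in these variables is $u_h(x)=\kappa_hx+(1-t)g_t(\kappa_hx)$, and
$$u_h(x_h)-\theta=(1-t)\{g_t(X_t)-(\theta-\sigma\xi)\}. \tag{1}$$

Let $p_h$ be the law of $x_h$ and let $D_h(x)=\mathbb E[\theta\mid x_h=x]$. Let $\mathcal K_h\subset L^2(p_h)$ be the cone of gradients of finite convex functions. By (1), the minimizer in class (I) is
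$$u_h=\text{the }L^2(p_h)\text{ projection of }D_h\text{ onto }\kappa_h\,\mathrm{id}+\mathcal K_h . \tag{2}$$
Class (II) gives the projection onto $\mathcal K_h$, whatever the source scale. **We therefore label class (II) by $\sigma=0$**, so that (2) covers both remedies.

### 2.3 Ranks and Credible Sets

Write $u_h=\kappa_h\mathrm{id}+\nabla\psi_h$. The potential need not be smooth, so a trajectory means an absolutely continuous solution of
$$\dot w_h\in\kappa_hw_h+\partial\psi_h(w_h). \tag{3}$$
For $a\le b$, let $S_{a,b}$ carry the state at time $b$ back to time $a$. Define
$$R_a(\theta)=\lim_{b\to\infty}S_{a,b}(b\theta),\qquad R=R_0 .$$
The map $R$ is the vector rank, normalized so that calibration means $R_\sharp\nu=\mu$. When $g_t$ has time-integrable Lipschitz constants, as in ZJR, $R$ is the usual inverse flow map divided by the source scale.

If $r_\tau$ is the $\tau$-quantile of $|\xi|$, the level-$\tau$ credible set is
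$$C_\tau=\{\theta:|R(\theta)|\le r_\tau\}.$$
Its coverage is its posterior mass $\nu(C_\tau)$. The spherical uniform source has $|\xi|\sim\mathrm{Unif}[0,1]$, so $r_\tau=\tau$.

## 3 THEORETICAL GUARANTEES AND LOWER BOUNDS

We first establish a stability bound for the rank, and then apply it to each type of source. All proofs are in Appendix C.

### 3.1 Stability of the Rank Map

**Assumption 1 (Source).** The dimension is $d\ge2$. The law $\mu$ is rotation invariant, has no atom at the origin, and satisfies $\mathbb E|\xi|^3<\infty$.

**Assumption 2 (Posterior).** For some $\beta<\infty$, $\nu$ belongs to the class $\mathcal P_\beta$ of laws with a finite second moment and a density $e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $\nabla^2U\preceq\beta I$.

Assumption 2 allows multimodality. For example, $\mathcal P_\beta$ contains every finite-variance location mixture of $N(0,I/\beta)$.

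Call $u_h=\kappa_h\mathrm{id}+\nabla\psi_h$ *admissible* if $\psi_h$ is convex and measurable in $h$, and its error $\mathcal E(h)=\|u_h-D_h\|_{L^2(p_h)}$ satisfies $\int_0^\infty\mathcal E(h)(1+\sigma h)^{-1}dh<\infty$. Write $\mathcal E_\sigma$ for the error of the minimizer (2), and put $\lambda(a,b)=(1+\sigma a)/(1+\sigma b)$.

**Lemma 1 (Backward Stability).** *Under Assumptions 1 and 2, for every $\sigma\ge0$, the minimizer (2) exists, is unique and is admissible. Every admissible field has the following properties.*

*(a) For $0\le a\le b<\infty$, the map $S_{a,b}$ is well defined and $\lambda(a,b)$-Lipschitz.*

*(b) The limit $R_a$ exists in $L^2(\nu)$, satisfies $R=S_{0,a}\circ R_a$, and obeys*
$$W_2\big((R_a)_\sharp\nu,\,p_a\big)\le\int_a^\infty\lambda(a,h)\,\mathcal E(h)\,dh .$$

*(c) If $\sigma>0$, then $R$ is a pointwise limit and is $1/\sigma$-Lipschitz. If a sampler follows trajectories from $\sigma\xi$ and has output law $\hat\nu$, then $\mathrm{TV}(\hat\nu,\nu)\ge\mathrm{TV}(R_\sharp\nu,\mu)$.*

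Parts (a) and (b) give, for every $H\ge0$,
$$W_2\big(R_\sharp\nu,\,(S_{0,H})_\sharp p_H\big)\le\int_H^\infty\frac{\mathcal E(h)}{1+\sigma h}\,dh . \tag{4}$$
For $\sigma>0$ and $H=0$, the right side equals $\sigma^{-1}\int_0^1\|(g_t-v_t)(X_t)\|_2\,dt$, where $v_t$ is the true velocity. Thus the factor exponential in the Lipschitz constant, which appears in Theorem 1 of ZJR, is not needed for ranks.

From now on, $R$ is the rank map of the minimizer (2).

### 3.2 The Gaussian Source

**Theorem 1 (Exact Worst-Case Rank Error).** *Let $d\ge2$ and $\mu=N(0,I_d)$. For all $\beta>0$ and $\sigma\ge0$,*
$$\max_{\nu\in\mathcal P_\beta}W_2(R_\sharp\nu,\mu)=\sqrt d\left(1-\frac1{\sqrt{1+\beta\sigma^2}}\right),$$
*and $\nu=N(0,I_d/\beta)$ attains the maximum. For fixed $\tau\in(0,1)$ and along any sequence of triples $(d,\beta,\sigma)$,*
$$\sup_{\nu\in\mathcal P_\beta}|\nu(C_\tau)-\tau|\to0\quad\Longleftrightarrow\quad\beta\sigma^2\sqrt d\to0 .$$

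Both remedies therefore work for a Gaussian source. When $\beta\sigma^2\le1$, class (I) contains a velocity that transports the source exactly to the extremal posterior. In that range its bias is caused entirely by the training loss, which selects a different velocity.

### 3.3 Non-Gaussian Sources

Let $d_P$ denote the Prokhorov distance, which metrizes weak convergence.

**Theorem 2 (Gaussian Characterization).** *Let $\mu$ satisfy Assumption 1. If $d=2$, assume also that the first coordinate $\xi_1$ has a unimodal density. If $\mu$ is not Gaussian, there exist $\beta<\infty$, $\nu\in\mathcal P_\beta$ and $c>0$ such that*
$$d_P(R_\sharp\nu,\mu)\ge c\qquad\text{for every }\sigma\ge0 .$$
*For every $\sigma>0$, the sampler also satisfies $\mathrm{TV}(\hat\nu,\nu)\ge c$.*

*Consequently, among these sources, $\inf_{\sigma\ge0}d_P(R_\sharp\nu,\mu)=0$ for every $\nu\in\bigcup_\beta\mathcal P_\beta$ if and only if $\mu$ is Gaussian.*

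The extra condition for $d=2$ holds whenever $\mu$ has a radially nonincreasing density. Hence the theorem covers the spherical uniform law and the uniform law on a ball in every dimension $d\ge2$.

The proof uses a posterior that is symmetric about a hyperplane and very thin across it. We design its profile so that the projection is nearly exact at late times. The remaining backward flow is a contraction that preserves the hyperplane. If the ranks are calibrated, this contraction cannot move points appreciably closer to the hyperplane. That forces the normal and tangential coordinates of the source to be independent, and hence forces the source to be Gaussian.

**Remark 2.** Failure cannot be asserted for every posterior. If $\mu$ is log-concave and $\nu=N(0,I)$, then $D_h=-h\nabla\log p_h$ is a convex gradient, so class (II) is exact. The characterization is also multivariate. For $d=1$, every positive log-concave source density makes $D_h$ nondecreasing (Gribonval and Nikolova, 2021, Proposition 2).

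### 3.4 Inference with the Spherical Uniform Source

For the source used by ZJR, no specially designed posterior is needed in high dimension. Put
$$V=\sup\{\mathrm{Var}_\nu(f): f\text{ is 1-Lipschitz}\},\qquad K=\beta V/d .$$
We call $\beta V$ the condition number. If $\nabla^2U\succeq\beta_0I$ with $\beta_0>0$, the Brascamp–Lieb inequality gives $\beta V\le\beta/\beta_0$.

**Theorem 3 (Zero–One Law).** *Suppose that Assumptions 1 and 2 hold and $|\xi|\le1$. For every $\sigma\ge0$ and every 1-Lipschitz $\phi:\mathbb R^d\to\mathbb R$,*
$$\mathrm{Var}_\nu\big(\phi(R)\big)^{1/2}\le4K^{1/4}. \tag{5}$$
*In particular, let $\mu$ be spherical uniform and put $\tau_0=\mathbb E_\nu|R|$. For every level $\tau\ne\tau_0$,*
$$\big|\nu(C_\tau)-\mathbf 1\{\tau>\tau_0\}\big|\le\frac{16\sqrt K}{(\tau-\tau_0)^2}.$$
*For this source and every $\sigma>0$, the sampler satisfies $\mathrm{TV}(\hat\nu,\nu)\ge1-8K^{1/6}$.*

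The next result locates the jump in a Gaussian example.

**Proposition 4 (Location of the Threshold).** *Let $\mu$ be spherical uniform, let $\nu=N(0,I_d/d)$, and fix $\sigma\ge0$. As $d\to\infty$, the scalar rank $|R(\theta)|$ converges in $L^2$ to*
$$\tau^*(\sigma)=\min_{h\ge0}\frac{m(h)}{1+\sigma h}\in\Big[\frac1{2+\sigma},\frac12\Big],\qquad m(h)=\int_0^1\sqrt{r^2+h^2}\,dr .$$

In this example, under class (II) or under class (I) with $\sigma<1/2$, the coverage of the 40% credible set tends to zero. The coverage of the 60% set tends to one.

**Remark 3 (Fitted networks).** Let $\sigma>0$, and suppose a field in class (I) has loss within $\varepsilon^2$ of the class minimum. Its value of $\int_0^1\|(g_t-v_t)(X_t)\|_2\,dt$ then exceeds that of the minimizer by at most $\varepsilon$. By (4), the upper bound in Theorem 1 and the bound (5) hold for this field with $\varepsilon/\sigma$ added.

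## 4 CONCLUDING REMARKS

The source and the convexity constraint cannot be chosen separately. The spherical uniform law is natural for Monge–Kantorovich ranks, but under convex-potential flow matching it gives miscalibrated ranks that neither remedy repairs in general. In our setting, a simple correction is to use a Gaussian source and define credible sets through chi quantiles. Class (II) is then calibrated, and class (I) is asymptotically calibrated when $\beta\sigma^2\sqrt d\to0$.

Several questions remain open. Theorem 2 concerns the vector rank. It does not assert miscalibration of the scalar rank for every non-Gaussian source, and its constant is not explicit. It also omits planar sources whose marginals are not unimodal. The constants in Theorem 3 are informative only for large $d$, and we do not prove that its exponent is optimal. Finally, our results do not cover optimal transport couplings of the endpoints.

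## References

- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Amos, B., Xu, L. and Kolter, J. Z. (2017). Input convex neural networks. *ICML*.
- Benton, J., Deligiannidis, G. and Doucet, A. (2024). Error bounds for flow matching methods. *TMLR*.
- Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics* 45.
- Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.
- Gao, Y., Huang, J. and Jiao, Y. (2024). Gaussian interpolation flows. *JMLR* 25.
- Gribonval, R. and Nikolova, M. (2021). On Bayesian estimation and proximity operators. *Applied and Computational Harmonic Analysis* 50. arXiv:1807.04021.
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen* 354.
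- Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.
- Lavenant, H. and Santambrogio, F. (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Applied Mathematics Letters* 133.
- Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, Z., Olszewski, J. and Xu, J. (2026). Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343.
- Pierret, E., Hertrich, J., Hurault, S. and Delon, J. (2026). Tessellations of semi-discrete flow matching. arXiv:2605.07513.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
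- Wildberger, J., Dax, M., Buchholz, S., Green, S., Macke, J. and Schölkopf, B. (2023). Flow matching for scalable simulation-based inference. *NeurIPS*.
- Zhai, P. S., Jeong, S. W. and Ročková, V. (2025). Conditional flow matching for Bayesian posterior inference. arXiv:2510.09534.
- Zhai, P. S., Pachman, M., Shipley, P. D. and Kim, J. (2026). Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850.

# Supplementary Materials

## A MATHEMATICAL NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $T_\sharp\nu$ for a pushforward. A law and its density share a symbol, and $\nu_z$ is the law of $\theta+z$. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, so $d_P\le\mathrm{TV}$. We split $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{d-1}$.

The conditional mean of the source variable and its norm are
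$$N_h(x)=\mathbb E[\xi\mid x_h=x]=x-hD_h(x),\qquad n_h=\|N_h(x_h)\|_2\le\|\xi\|_2 .$$

## B RELATED WORKS

**Convex denoisers.** Gribonval and Nikolova (2021) characterize the noise laws for which the conditional mean is always a convex gradient. A related one-dimensional result links log-concavity to dispersion under convolution (Lewis and Thompson, 1981). Liu et al. (2026) observe experimentally that a gradient constraint increases the velocity error for anisotropic and mixture sources. Theorem 2 concerns the endpoint of the projected flow, and allows sources with compact support or no density.

**Contractions from flows.** Kim and Milman (2012) construct contractions by reversing the flow of a convex potential. Klartag and Putterman (2021) use this method to contract a Gaussian convolution of a log-concave law onto that law, which is the exact case in Remark 2. We apply the same contraction principle to a projected velocity. The covariance bound in the proof of Theorem 1 is standard for Gaussian flows; see Gao et al. (2024).

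**Flow matching theory.** Benton et al. (2024) bound sampling error by velocity error, with a factor exponential in the Lipschitz constant. Lavenant and Santambrogio (2022) and Pierret et al. (2026) show that exact flow maps need not be optimal or monotone, respectively. Those maps still produce the correct target law, whereas the failures in Theorems 2 and 3 are distributional.

## C PROOF OF THEORY IN SECTION 3

### C.1 Preliminary Estimates

Assumption 2 gives $U(\theta+z)+U(\theta-z)-2U(\theta)\le\beta|z|^2$. Taking expectations and then applying Pinsker's inequality,
$$\mathrm{KL}(\nu_z\|\nu)+\mathrm{KL}(\nu_{-z}\|\nu)\le\beta|z|^2,\qquad\|\nu_z-\nu\|_{L^1}\le\sqrt{2\beta}\,|z| . \tag{6}$$
The same pointwise inequality gives $\sqrt{\nu_z\nu_{-z}}\ge e^{-\beta|z|^2/2}\nu$. Hence $\int(\sqrt{\nu_z}-\sqrt{\nu_{-z}})^2\le\beta|z|^2$. Fatou's lemma as $z\to0$, followed by the Cramér–Rao inequality, yields
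$$\mathbb E[\nabla U\nabla U^\top]\preceq\beta I,\qquad\mathrm{Cov}(\theta)\succeq I/\beta . \tag{7}$$

For any measurable $\omega$ with $|\omega|\le1$, independence gives $\mathbb E\langle\xi,\omega(h\theta)\rangle=0$. Therefore
$$\|N_h(x_h)\|_1=\sup_{|\omega|\le1}\mathbb E\langle\xi,\omega(\xi+h\theta)-\omega(h\theta)\rangle\le\mathbb E\big[|\xi|\,\|\nu_{\xi/h}-\nu\|_{L^1}\big]. \tag{8}$$
This holds for any target with a density, in any dimension. We combine it with Hölder's inequality in the form
$$\|Y\|_2\le\|Y\|_1^{1/4}\|Y\|_3^{3/4}. \tag{9}$$
Equations (6), (8) and (9) give $n_h=O(h^{-1/4})$.

Since $\kappa_hh\le1$, the field $x/h$ is feasible in (2), and it differs from $D_h$ by $N_h/h$. For $G\in\mathcal K_h$, the field $\kappa_hx+(1-\kappa_hh)G$ is also feasible. It differs from $D_h$ by $\kappa_hN_h+(1-\kappa_hh)(G-D_h)$. Using also $0\in\mathcal K_h$, we obtain
$$\mathcal E_\sigma(h)\le n_h/h,\qquad\mathcal E_\sigma(h)\le\mathcal E_0(h)+\kappa_hn_h,\qquad\mathcal E_0(h)\le\|\theta\|_2 . \tag{10}$$
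In particular, $\mathcal E_\sigma$ is bounded and is $O(h^{-5/4})$ at infinity.

### C.2 Proof of Lemma 1

**The minimizer.** The density $p_h(x)=h^{-d}\,\mathbb E\,\nu((x-\xi)/h)$ is bounded away from zero on compact subsets of $(0,\infty)\times\mathbb R^d$. The Lipschitz constant of a convex function on a ball is controlled by the $L^1$ norm of its gradient on the doubled ball. By the Arzelà–Ascoli theorem, $\mathcal K_h$ is therefore closed, and the projection exists and is unique. We normalize $\psi_h(0)=0$.

Gradients of finite maxima of rational affine functions form a countable set that is dense in every $\mathcal K_h$. To see this, first replace a potential by its Lipschitz envelope and then approximate it by affine minorants. For each $h$, choose the first member of this set whose loss is within $1/j$ of the infimum. The normalized potentials are measurable in $h$ and converge locally uniformly to $\psi_h$ as $j\to\infty$. Together with (10), this proves admissibility.

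**Positive times.** Fix an admissible field. The right side of (3) has nonempty compact convex values, is measurable in $h$, and is upper semicontinuous in space. On compact subsets of $(0,\infty)\times\mathbb R^d$, it is bounded by a multiple of the integrable function $1+\mathcal E(h)$. These conditions guarantee local existence of solutions (Filippov, 1988, §7).

Let $w$ be a trajectory and $z$ any absolutely continuous curve. Let $\epsilon_h$ be the distance from $\dot z_h$ to $\kappa_hz_h+\partial\psi_h(z_h)$. Monotonicity of the subdifferential gives
$$\frac d{dh}|w_h-z_h|\ge\kappa_h|w_h-z_h|-\epsilon_h$$
almost everywhere. Integrating,
$$|w_a-z_a|\le\lambda(a,b)|w_b-z_b|+\int_a^b\lambda(a,h)\,\epsilon_h\,dh . \tag{11}$$
Taking $z\equiv0$ rules out backward explosion. Taking $z$ to be another trajectory proves (a) for $a>0$.

We next use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). If a weakly continuous curve of probability laws on $[0,1]$ solves a continuity equation with a square-integrable velocity, then these laws are the marginals of a random integral curve of that velocity. Apply it to the laws of $(1-t)\xi+t\theta$, and change variables as in Section 2.2 with scale one. We obtain a random curve satisfying
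$$z_h\sim p_h,\qquad\dot z_h=D_h(z_h),\qquad z_h/h\to\theta^*\sim\nu .$$
Since $p_h$ has a density, $\psi_h$ is almost surely differentiable at $z_h$ for each $h>0$. By (11) and Minkowski's inequality,
$$\|S_{a,b}(z_b)-z_a\|_2\le\int_a^b\lambda(a,h)\mathcal E(h)\,dh . \tag{12}$$

**Time zero.** By (12),
$$\|S_{a,b}(z_b)-z_b\|_2\le\int_0^b\{\mathcal E(h)+\|\theta\|_2\}\,dh,$$
which tends to zero with $b$. For $c\in\mathrm{supp}\,\mu$,
$$|S_{a,b}(c)-c|\le|S_{a,b}(z_b)-z_b|+2|z_b-c| .$$
For each $\eta>0$, the probability of $|z_b-c|<\eta$ stays bounded away from zero as $b\to0$. Hence $\sup_{0<a<b}|S_{a,b}(c)-c|\to0$.

Every trajectory therefore satisfies $\sup_{0<a<b}|w_a-c|\le|w_b-c|+o(1)$ as $b\to0$, so $|w_h-c|$ converges as $h\to0$. The support of $\mu$ contains $d+1$ affinely independent points, so $w_h$ itself converges. Part (a), (11) and (12) now extend to $a=0$.

**Time infinity.** Since $\frac d{dh}(z_h/h)=-N_h(z_h)/h^2$,
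$$\|z_b-b\theta^*\|_2\le b\int_b^\infty n_hh^{-2}\,dh\to0 .$$
For $b'>b$, part (a) and (12) give
$$\|S_{a,b'}(z_{b'})-S_{a,b}(z_b)\|_2\le\int_b^\infty\lambda(a,h)\mathcal E(h)\,dh\to0 .$$
Thus $S_{a,b}(z_b)$ and $S_{a,b}(b\theta^*)$ converge in $L^2$ to the same limit. Passing to this limit in (12) and in $S_{0,b}=S_{0,a}\circ S_{a,b}$ proves (b).

If $\sigma>0$, the maps $\theta\mapsto S_{0,b}(b\theta)$ are all $1/\sigma$-Lipschitz. Since $\nu$ has full support, they converge pointwise. For a trajectory $(X_t)_{t\in[0,1]}$ in the original variables, with $t$ corresponding to $b$,
$$|S_{0,b}(bX_1)-X_0/\sigma|\le|tX_1-X_t|/\sigma\to0 .$$
Hence $R(X_1)=X_0/\sigma$, so $R_\sharp\hat\nu=\mu$. Total variation cannot increase under $R$, which proves (c). ∎

### C.3 Proof of Theorem 1

For a Gaussian source,
$$D_h(x)=h^{-1}\nabla_x\log\mathbb E\,e^{h\langle x,\theta\rangle-h^2|\theta|^2/2}.$$
The conditional law of $\theta$ given $x_h$ lies in $\mathcal P_{\beta+h^2}$. By (7),
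$$\nabla D_h=h\,\mathrm{Cov}(\theta\mid x_h)\succeq\gamma_hI,\qquad\gamma_h=\frac h{\beta+h^2}.$$
Moreover, $N_h=-\nabla\log p_h$ and $\nabla N_h\preceq(1-h\gamma_h)I$. Applying (7) to $p_h$ gives $n_h^2\le d(1-h\gamma_h)$.

We have $\gamma_h\ge\kappa_h$ exactly when $h\ge\sigma\beta$, and in that case $\mathcal E_\sigma(h)=0$. For $h<\sigma\beta$, put $s=(\kappa_h-\gamma_h)/(1-h\gamma_h)\in[0,1/h]$. The gradient field
$$D_h+sN_h=(1-sh)D_h+sx$$
has Jacobian at least $\{(1-sh)\gamma_h+s\}I=\kappa_hI$, so it is feasible. Hence
$$\mathcal E_\sigma(h)\le sn_h\le(\kappa_h-\gamma_h)\sqrt{d(1+h^2/\beta)} .$$
The function $J(h)=\sqrt{1+h^2/\beta}\,/(1+\sigma h)$ satisfies $J'=(\gamma_h-\kappa_h)J$. By (4) with $H=0$,
$$W_2(R_\sharp\nu,\mu)\le\sqrt d\,\{J(0)-J(\sigma\beta)\}=\sqrt d\,\{1-(1+\beta\sigma^2)^{-1/2}\}.$$

Now let $\nu=N(0,I/\beta)$, so that $D_h(x)=\gamma_hx$. Since $x_h$ is centered, $\mathbb E\langle G(x_h),x_h\rangle\ge0$ for every $G\in\mathcal K_h$. A negative multiple of $x$ therefore projects to zero in $\mathcal K_h$, and $u_h(x)=\max(\gamma_h,\kappa_h)x$.

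The flow is exact after time $\sigma\beta$, where the law is $N(0,(1+\beta\sigma^2)I)$. The map $S_{0,\sigma\beta}$ divides by $1+\beta\sigma^2$. Thus $R_\sharp\nu=N(0,I/(1+\beta\sigma^2))$, which attains the bound.

For the coverage statement, the bound is at most $\beta\sigma^2\sqrt d/2$, and the densities of $\chi_d$ are bounded uniformly in $d$. This proves sufficiency. The extremal posterior has coverage $\mathbb P\{\chi_d^2\le(1+\beta\sigma^2)r_\tau^2\}$. Suppose $\beta\sigma^2\sqrt d$ stays away from zero along a subsequence, and pass to a further one on which $d$ is constant or diverges. This probability then stays away from $\tau$, directly in the first case and by the central limit theorem in the second. ∎

### C.4 Proof of Theorem 2

The coordinate $\xi_1$ has an even density that is nonincreasing on $(0,\infty)$. For $d=2$ this is assumed. For $d\ge3$ it holds because the density is a scale mixture of densities proportional to $(1-s^2)^{(d-3)/2}\mathbf 1\{|s|<1\}$. In this subsection, constants $C$ depend only on $\mu$.

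For a scalar $\zeta$ independent of $\xi$, let $\delta_h(\zeta)$ be the $L^2$ distance from $\mathbb E[\zeta\mid\xi_1+h\zeta]$ to the nondecreasing functions of $\xi_1+h\zeta$. Restricting to bounded continuous nondecreasing functions does not change this distance. The next lemma supplies the thin profile of the posterior.

**Lemma 2 (A Nearly Monotone Profile).** *There are symmetric variables $\zeta_k$, $k\ge1$, each with law in some one-dimensional $\mathcal P_\beta$, such that:*

*(i) $\|\zeta_k\|_2\to0$ and $\int_0^\infty\delta_h(\zeta_k)\,dh\to0$;*

*(ii) $\|\mathbb E[\xi_1\mid\xi_1+h\zeta_k]\|_2\le Ch^{-1/(4k)}$ for all $h>0$;*

*(iii) $\mathbb P(|\zeta_k|\le s)\ge\min(1,s^{1/k})-1/k$ for all $s\ge0$.*

*Proof.* Put $\alpha=1/k$, and let $\zeta$ have density $f(s)=\frac\alpha2|s|^{\alpha-1}\mathbf 1\{|s|\le1\}$. Then
$$\mathbb P(|\zeta|\le s)=\min(1,s^\alpha),\qquad\delta_h(\zeta)\le\|\zeta\|_2\le\sqrt\alpha .$$
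Unimodality gives $\|f(\cdot-z)-f\|_{L^1}=2\mathbb P(|\zeta|\le|z|/2)\le2|z|^\alpha$. Hence (8) and (9) give (ii) for $\zeta$.

We claim that, for some $h_0$ independent of $\alpha$,
$$\delta_h(\zeta)\le Ch^{-5/4}\qquad\text{for }h\ge h_0 . \tag{13}$$
Set $\ell=h/2$ and $\epsilon=\mathbb P(|\xi_1|\ge\ell)\le C/h^2$. Choose $h_0\ge1$ so that $\epsilon\le1/2$ for $h\ge h_0$.

Let $f_h$ be the density of $h\zeta$, and let $q(x)=\mathbb Ef_h(x-\xi_1)$ be the density of $\xi_1+h\zeta$. As a convolution of even unimodal densities, $q$ is even and unimodal. Put $F_h(x)=\int_0^xf_h$ and $Q(x)=\int_0^xq=\mathbb EF_h(x-\xi_1)$. The power-law form of $f$ gives the identity
$$sf_h(s)=\alpha F_h(s)-\tfrac\alpha2\,\mathrm{sgn}(s)\mathbf 1\{|s|>h\}.$$
Thus $A(x)=\mathbb E[h\zeta\mid\xi_1+h\zeta=x]$ satisfies
$$|A(x)-W(x)|\le\frac{\alpha\epsilon}{2q(\ell)}\quad\text{for }|x|\le\ell,\qquad\text{where }W=\frac{\alpha Q}{q}.$$
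The function $W$ is odd and nondecreasing on $[-\ell,\ell]$, because $Q$ increases and $q$ is nonincreasing on $(0,\ell]$.

Convexity of $f_h$ on $(0,h)$ and symmetry of $\xi_1$ give
$$q(\ell)\ge(1-\epsilon)f_h(\ell)\ge\frac\alpha{4h}.$$
Among intervals of a given length, the centered one has the largest $f_h$-mass. Hence $\alpha Q(\ell)\le\alpha F_h(\ell)=\ell f_h(\ell)$. It follows that $|A-W|\le2h\epsilon$ on $[-\ell,\ell]$, and that $W(\ell)\le\ell/(1-\epsilon)\le\ell+h\epsilon$.

Define $M$ on $[-\ell,\ell]$ by clipping $W$ to $[-\ell,\ell]$, and put $M(x)=x$ elsewhere. Then $M$ is nondecreasing, and $|A-M|\le3h\epsilon\le C/h$ on $[-\ell,\ell]$.

Outside this interval, $M(x)-A(x)=\mathbb E[\xi_1\mid\xi_1+h\zeta=x]$. For every $z$,
$$\int_{|s|>1/2}|f(s-z)-f(s)|\,ds\le8|z| .$$
For $|z|\le1/4$, this follows because the variation of $f$ on $\{|s|\ge1/4\}$ is $2f(1/4)\le4$. For larger $|z|$, the integral is at most $2$. Therefore
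$$\int_{|x|>\ell}|M-A|\,q=\int_{|x|>\ell}\big|\mathbb E[\xi_1\{f_h(x-\xi_1)-f_h(x)\}]\big|\,dx\le\frac{8\,\mathbb E\xi_1^2}h .$$
On this region, the $L^3(q)$ norm of $M-A$ is at most $\|\xi_1\|_3$. Applying (9) there and combining the two regions gives $\|A-M\|_{L^2(q)}\le Ch^{-1/4}$. Dividing by $h$ proves (13). Dominated convergence now gives (i) for the unsmoothed variables.

It remains to smooth. Let $\zeta^\eta=\zeta+\eta Z$, where $Z$ is an independent standard normal and $0<\eta\le1/k$. Its law lies in $\mathcal P_{\eta^{-2}}$. Put $x^\eta=\xi_1+h\zeta^\eta$. Adding independent noise to an observation cannot increase the $L^2$ norm of a conditional mean, so (ii) persists.

By orthogonality,
$$\delta_h(\zeta^\eta)^2=\inf_M\mathbb E\{\zeta^\eta-M(x^\eta)\}^2-h^{-2}\,\mathbb E\,\mathrm{Var}(\xi_1\mid x^\eta),$$
where $M$ ranges over bounded continuous nondecreasing functions. The infimum is upper semicontinuous at $\eta=0$, and the expected conditional variance is smallest at $\eta=0$. Thus $\limsup_{\eta\to0}\delta_h(\zeta^\eta)\le\delta_h(\zeta)$.

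The choices $M=0$ and $M(x)=x/h$ give the integrable bound $\delta_h(\zeta^\eta)\le\min(2,Ch^{-1-\alpha/4})$. By the reverse Fatou lemma, for small enough $\eta$ the integral in (i) increases by at most $1/k$. Property (iii) also holds for small $\eta$, since distribution functions converge uniformly to a continuous limit. Take $\zeta_k=\zeta^\eta$ for such an $\eta$. ∎

We now prove the theorem. Let $\nu_k$ be the law of $(\zeta_k,Z')$, with $Z'\sim N(0,I_{d-1})$ independent of $\zeta_k$. Each $\nu_k$ satisfies Assumption 2. Suppose that none has the asserted property. Then there are $\sigma_k\ge0$ whose rank maps $R^k$ satisfy
$$R^k_\sharp\nu_k\Rightarrow\mu . \tag{14}$$
We show that $\mu$ is Gaussian.

Both $\mu$ and $\nu_k$ are invariant under reflection of the first coordinate. The projection and the backward trajectories are unique, so all backward maps commute with this reflection. In particular, they map the hyperplane $\{0\}\times\mathbb R^{d-1}$ into itself.

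**Step 1: the scale must be very small.** If $\sigma_k>0$, Lemma 1(c) bounds the first coordinate of $R^k(\zeta_k,Z')$ in absolute value by $|\zeta_k|/\sigma_k$. Property (iii), (14) and the portmanteau theorem give, for every $s>0$,
$$\limsup_k\min\{1,(s\sigma_k)^{1/k}\}\le\mathbb P(|\xi_1|\le s).$$
Since $s^{1/k}\to1$ and $s$ is arbitrary,
$$\sigma_k^{1/k}\to0 . \tag{15}$$

**Step 2: the late flow is nearly exact.** Write $x^1=\xi_1+h\zeta_k$ and $Y=\mathbb E[\xi\mid x_h]-\mathbb E[\xi\mid x^1]$. Then
$$\|Y\|_1=\sup_{|\omega|\le1}\mathbb E\big\langle\xi-\mathbb E[\xi\mid x^1],\ \omega(x^1,\xi'+hZ')\big\rangle .$$
Replacing $\xi'+hZ'$ by $hZ'$ makes this expectation zero. Given $(\xi,\zeta_k)$, the two Gaussian densities are within $|\xi'|/h$ in $L^1$. Hence $\|Y\|_1\le C/h$, and (9) gives $\|Y\|_2\le Ch^{-1/4}$.

By symmetry, $\mathbb E[\xi'\mid x^1]=0$. Therefore
$$D_h(x_h)=\big(\mathbb E[\zeta_k\mid x^1],\ (\xi'+hZ')/h\big)-Y/h .$$
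The field $(x^1,x')\mapsto(M(x^1),x'/h)$ is a convex gradient whenever $M$ is nondecreasing. Together with (ii), this gives
$$\mathcal E_0(h)\le\delta_h(\zeta_k)+Ch^{-5/4},\qquad n_h\le Ch^{-1/(4k)}+Ch^{-1/4}.$$
By (4) and (10),
$$W_2\big(R^k_\sharp\nu_k,(S_{0,H})_\sharp p_H\big)\le\int_0^\infty\delta_h(\zeta_k)\,dh+CH^{-1/4}+\int_0^\infty\frac{n_{s/\sigma_k}}{(1+s)^2}\,ds ,$$
where the last term is absent if $\sigma_k=0$. The first term tends to zero by (i). The last tends to zero by (15) and dominated convergence, since $n_h\le\|\xi\|_2$.

We can therefore choose $H_k\to\infty$ so slowly that $H_k\|\zeta_k\|_2\to0$, and conclude from (14) that
$$(A_k,B_k):=S_{0,H_k}(\xi_1+H_k\zeta_k,\ \xi'+H_kZ')\Rightarrow\mu . \tag{16}$$
Here $A_k\in\mathbb R$ and $B_k\in\mathbb R^{d-1}$.

**Step 3: the contraction forces independence.** Write $S_{0,H_k}(0,x')=(0,T_k(x'))$ and $E_k=\xi_1+H_k\zeta_k$. Since $S_{0,H_k}$ is 1-Lipschitz,
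$$A_k^2+|B_k-T_k(\xi'+H_kZ')|^2\le E_k^2 . \tag{17}$$
We have $E_k\to\xi_1$ in $L^2$, while (16) gives $\liminf\mathbb EA_k^2\ge\mathbb E\xi_1^2$. Thus $\mathbb E(E_k^2-A_k^2)\to0$.

By (17), both $B_k-T_k(\xi'+H_kZ')$ and $|E_k|-|A_k|$ tend to zero in $L^2$. Hence
$$\big(|\xi_1|,\ T_k(\xi'+H_kZ')\big)\Rightarrow(|\xi_1|,\xi').$$
The law on the left is within $\mathbb E|\xi'|/H_k$ in total variation of the product law of $(|\xi_1|,T_k(H_kZ'))$. A weak limit of product laws is a product law, so $|\xi_1|$ and $\xi'$ are independent.

We finish with Maxwell's classical argument. Write the characteristic function of $\mu$ as $\Phi(|w|^2)$. Symmetry and independence give
$$\Phi(s^2+|w'|^2)=\mathbb E\big[\cos(s\xi_1)e^{i\langle w',\xi'\rangle}\big]=\Phi(s^2)\Phi(|w'|^2).$$
Since $\Phi$ is continuous and $\Phi(0)=1$, it is an exponential. Thus $\mu$ is Gaussian.

The total variation claim follows from Lemma 1(c). The converse follows from Theorem 1, after absorbing the variance of $\mu$ into the scale. ∎

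### C.5 Proof of Theorem 3

Put $B=\sqrt{\beta/d}$. We first show that the late flow is accurate, using an information bound of the type in Russo and Zou (2016).

A rotation-invariant vector in the unit ball satisfies $\mathbb Ee^{\langle w,\xi\rangle}\le e^{|w|^2/(2d)}$, by comparison of even moments. The variational formula for relative entropy, with $w=dN_h(x)$, gives
$$\tfrac d2|N_h(x)|^2\le\mathrm{KL}\big(\mathrm{Law}(\xi\mid x_h=x)\,\|\,\mu\big).$$
Average over $x$, and use (6) and the symmetry of $\xi$:
$$\tfrac d2\,n_h^2\le I(\xi;x_h)\le\mathbb E\,\mathrm{KL}(\nu_{\xi/h}\|\nu)\le\frac\beta{2h^2}.$$
By (10),
$$\mathcal E_\sigma(h)\le B/h^2 . \tag{18}$$
Hence the right side of (4) is at most $B/H$.

We next show that Lipschitz functions concentrate under $p_H$. Let $f=\phi\circ S_{0,H}$ and $F(z)=\mathbb Ef(z+H\theta)$. Both functions are 1-Lipschitz. By the definition of $V$,
$$\|f(x_H)-F(\xi)\|_2\le H\sqrt V .$$
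Let $\bar F(r)$ be the average of $F$ over the sphere of radius $r$. The Poincaré inequality on the unit sphere has constant $1/(d-1)$, so
$$\|F(\xi)-\bar F(|\xi|)\|_2\le(d-1)^{-1/2}.$$
Since $\nabla f$ is bounded and $\nabla\nu$ is integrable, $F\in C^2$. Integration by parts and (7) give
$$|\Delta F(z)|=H^{-1}\big|\mathbb E\langle\nabla f(z+H\theta),\nabla U(\theta)\rangle\big|\le\sqrt{\beta d}/H .$$
By the divergence theorem, $\bar F'(r)$ is $r/d$ times the average of $\Delta F$ over the ball of radius $r$. Thus $|\bar F(r)-F(0)|\le B/(2H)$ for $r\le1$.

Combining these three bounds with (4),
$$\mathrm{Var}_\nu(\phi(R))^{1/2}\le\frac{3B}{2H}+H\sqrt V+\frac1{\sqrt{d-1}} .$$
At the optimal $H$, the first two terms sum to $\sqrt6\,K^{1/4}$. By (7), $\beta V\ge1$, so the last term is at most $(2/d)^{1/4}\le(2K)^{1/4}$. Since $\sqrt6+2^{1/4}<4$, this proves (5).

Taking $\phi=|\cdot|$ and applying Chebyshev's inequality gives the coverage bound. Finally, consider the shell $\{x:\big||x|-\tau_0\big|\le2K^{1/6}\}$. It has $R_\sharp\nu$-mass at least $1-4K^{1/6}$ and spherical uniform mass at most $4K^{1/6}$. Lemma 1(c) completes the proof. ∎

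### C.6 Proof of Proposition 4

By uniqueness, $\psi_h$ is radial. Thus $\nabla\psi_h(x)=\varphi_h(|x|)\,x/|x|$ almost everywhere, with $\varphi_h$ nonnegative, nondecreasing and right-continuous. Every such profile defines a convex potential. Writing $\rho=|x_h|$, we see that $\varphi_h(\rho)$ is the $L^2$ projection of
$$A=\langle\theta,x_h\rangle/\rho-\kappa_h\rho$$
onto the nonnegative nondecreasing functions of $\rho$.

Fix $h>0$ and let $d\to\infty$. In probability, $\rho^2-|\xi|^2\to h^2$ and $\langle\theta,x_h\rangle\to h$. Since $|\langle\theta,x_h\rangle|/\rho\le|\theta|$, uniform integrability shows that $A$ is within $o(1)$ in $L^2$ of
$$b(\rho)=h/\max(\rho,h)-\kappa_h\rho .$$
This function is nonincreasing, so its covariance with any nondecreasing function of $\rho$ is nonpositive. Its projection is therefore the constant $(\mathbb Eb(\rho))_+$. Projections are 1-Lipschitz, so
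$$\|\varphi_h(\rho)-c_h\|_2\to0,\qquad c_h=\{m'(h)-\kappa_hm(h)\}_+ .$$
The limiting law of $\rho$ has mass on both sides of $m(h)$. Monotonicity of $\varphi_h$ then gives $\varphi_h(m(h))\to c_h$.

This convergence is dominated on each interval $(0,H]$. Indeed, $m(h)^2\le h^2+1/3$ and $\mathbb P(|\xi|^2>2/3)>1/6$. Hence $\mathbb P(\rho\ge m(h))\ge1/10$ for all $h\le H$ once $d$ is large. This gives $\varphi_h(m(h))^2\le10\|A\|_2^2$, which is bounded uniformly in $d$ and $h\le H$.

The function $(1+\sigma h)m'(h)-\sigma m(h)$ increases from $-\sigma/2$ to $1$. Its zero $h^*$ minimizes $m(h)/(1+\sigma h)$, and $c_h=0$ for $h\le h^*$. Define
$$\bar\rho(h)=\begin{cases}(1+\sigma h)\,\tau^*(\sigma),&h\le h^*,\\ m(h),&h\ge h^*.\end{cases}$$
Then $\bar\rho\le m$ and $\bar\rho'=\kappa_h\bar\rho+c_h$. In both ranges of $h$,
$$|\varphi_h(\bar\rho(h))-c_h|\le|\varphi_h(m(h))-c_h| .$$
Apply (11) to the curve $\bar\rho(h)e$, where $e$ is a unit vector. For fixed $H>h^*$, dominated convergence gives
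$$|S_{0,H}(m(H)e)-\tau^*(\sigma)e|\to0,$$
uniformly in $e$.

Here $\beta=d$, so Lemma 1(b) and (18) give $W_2((R_H)_\sharp\nu,p_H)\le1/H$. Both $m(H)$ and $\sqrt{|\xi|^2+H^2}$ lie in $[H,H+1/(2H)]$. Since $R=S_{0,H}\circ R_H$ and $S_{0,H}$ is 1-Lipschitz,
$$\limsup_{d\to\infty}\big\||R(\theta)|-\tau^*(\sigma)\big\|_2\le\frac3{2H}.$$
Letting $H\to\infty$ proves convergence. The bounds on $\tau^*(\sigma)$ follow from $m(0)=1/2$ and $m(h)\ge\max(1/2,h)$. ∎
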